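\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\dth}{\,\mathrm{d}\theta}

\begin{document}
\title{\textbf{A Matroid Prophet Inequality for Gain from Trade\\ with Non-Identical Prices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online trading in markets where the sets of agents who may end up holding the items are the bases of a known matroid. Prices are independent and have known distributions with finite means. They may differ in distribution and take either sign. An adversary chooses each arrival after seeing the past.

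We prove that fixed thresholds, together with forced trades that keep the market able to clear, select a base whose expected value is at least the average of the expected values of the \emph{best} and the \emph{worst} base. Each of these two benchmarks may be computed under any coupling of the prices. In terms of gain from trade, the trader earns at least $(\be[\opt]-\Delta)/2$, where $\opt$ is the prophet's gain and $\Delta$ is the expected loss of the worst feasible trade when all prices sit at one common random quantile. The term $\Delta$ vanishes exactly when each buyer stochastically dominates each seller it can replace. Under this condition we obtain the optimal competitive ratio $2$ for matroid markets, with no initial inventory.

The bound is tight for every value of $\Delta/\be[\opt]$ in $[0,1]$, and for nonnegative prices it strengthens the matroid prophet inequality of Kleinberg and Weinberg. It extends to multi-unit agents when the matroid is representable, which covers flow networks. For a fixed matroid and uniformly random arrivals, we also show that dominance of the means and one sample per agent suffice for ratio $2$.
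\end{abstract}

\section{Introduction}

A gambler who inspects independent nonnegative rewards one at a time, and may keep one of them, can collect half of their expected maximum \cite{KS77,SC84}. Kleinberg and Weinberg \cite{KW12} showed that the factor of two survives when the gambler may keep any independent set of a matroid. These results rely on two features of one-sided selection: rewards are nonnegative, and rejecting is always allowed.

Trading has neither feature. Purchases enter the objective with a negative sign, and an item that has been bought must be passed on if its cost is to be recovered. Chen, Hu, Wang and Ye \cite{CHWY26} nevertheless proved that a trader who meets buyers and sellers in random order can earn half of a prophet's \emph{gain from trade} (GFT) when all prices are i.i.d. Their trader uses one threshold and sells any leftover item to the last buyer at whatever price is offered. They noted that no ratio is possible for general non-identical prices, and asked whether a constant ratio returns when buyers stochastically dominate sellers.

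We show that the factor of two in matroid selection and the factor of two in trading are both explained by a single inequality, which holds for every matroid and all independent prices with finite means.

\paragraph{Matroid trading model.}
In their single-seller analysis, Chen et al.\ view the seller as one more buyer, who may buy its own item back. We take this view of the whole market. An outcome is the set $B$ of agents who finally hold an item, and the initial outcome is the set $S$ of sellers. If agent $e$ has price $X_e$, the GFT is $X(B)-X(S)$, where $X(A)=\sum_{e\in A}X_e$.

We assume that the feasible outcomes form the family $\cB$ of bases of a matroid. This is the case when items are carried along a known schedule of visits under storage limits, and more generally when they are shipped through a capacitated network. On seeing $X_e$, the trader decides irrevocably whether $e$ belongs to $B$. A multiplicative approximation of $X(B)$ gives no guarantee here, because $X(S)$ may be far larger than the GFT.

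\paragraph{Our contributions.}
Our main result, Theorem~\ref{thm:main}, gives a deterministic threshold algorithm for any known matroid and any independent prices with known distributions and finite means. Against an adversary who orders the agents adaptively, its output $B_{\alg}$ satisfies
\begin{equation}\label{eq:main}
\be[X(B_{\alg})]\ \ge\ \frac12\,\be\Big[\max_{B\in\cB}X'(B)\Big]+\frac12\,\be\Big[\min_{B\in\cB}X''(B)\Big]
\end{equation}
for all random vectors $X'$ and $X''$ with the same marginals as $X$.

The freedom to choose the coupling $X''$ is what makes \eqref{eq:main} useful for trading. Put all prices at one common random quantile. If each buyer stochastically dominates each seller it can replace, then $S$ is always a worst base under this coupling, and \eqref{eq:main} says that the trader earns half of the prophet's GFT. Without dominance, the guarantee drops by $\Delta/2$ for an explicit quantity $\Delta$, and this loss is unavoidable. For nonnegative prices, deleting the last term of \eqref{eq:main} leaves the theorem of Kleinberg and Weinberg. Table~\ref{tab:results} lists the results.

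\begin{table}[H]
\caption{Results for independent prices and a known feasible family. Distributions are known except in the row with samples.}\label{tab:results}
\centering\small
\begin{tabular}{llll}
\hline
Market & Prices and order & Result & Reference\\
\hline
matroid & arbitrary; adversarial & $(\be[\opt]-\Delta)/2$, tight & Theorems~\ref{thm:main}, \ref{thm:lower}\\
matroid & dominance; adversarial & ratio $2$, tight & Corollary~\ref{cor:dominance}\\
multi-unit, representable & arbitrary; adversarial & $(\be[\opt]-\Delta)/2$ & Theorem~\ref{thm:multi}\\
matroid, one sample each & ordered means; random & ratio $2$ & Theorem~\ref{thm:random}\\
two matroids & i.i.d.; any & no constant ratio & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

The algorithm loses value in two ways. It may have to reject an agent whose price is high, and it may have to accept one whose price is low. Raising a threshold reduces the first loss and increases the second. We do not estimate the probability of either event. Instead we show that, in every run, the two kinds of forced decisions lie on opposite sides of a set, and that their total cost is controlled by the value of one submodular function at that set. The thresholds come from minimizing this function.

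\paragraph{Related work.}
The closest work is \cite{CHWY26}. Corollary~\ref{cor:inventory} answers its dominance question with ratio $2$, for agent-specific distributions and arbitrary storage limits, in the variant where the schedule of visits is arbitrary but known. The trader of \cite{CHWY26} faces a random schedule that is hidden, so their theorem is not a special case of ours.

Correa et al.\ \cite{CCDHOS26} introduced trading prophets and proved ratio $2$ for i.i.d.\ prices. For non-identical prices in a fixed order, constant ratios are known when the trader starts with inventory \cite{ABLV26,AGWZ26,OCRS27}. Matroid and downward-closed constraints appear in \cite{RCV25,Sch26}, where they restrict the portfolio of different stocks held on each date and the ratio depends on the constraint. McAfee \cite{McA08} obtained half of the optimal GFT in bilateral trade when the medians are ordered. Braun and Kesselheim \cite{BK21} applied prophet inequalities to two-sided markets with the welfare objective.

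For nonnegative rewards, the matroid prophet inequality extends to polymatroids \cite{DK15} and to the ex-ante benchmark \cite{LS18}. Several recent proofs replace the matroid by a direct sum of minors and use one threshold per summand \cite{KP26,MNV26,ABHM26b}. We borrow this architecture. What is new is the treatment of forced acceptances, the two-sided function that determines the thresholds, and the second term of \eqref{eq:main}. The separation of forced decisions is a form of a classical fact about internal and external activities \cite{Cra69,ELV98}, and our recursion for the thresholds follows Fujishige's decomposition method \cite{Fuj80}. Section~\ref{sec:random} uses an idea from recent single-sample matroid algorithms \cite{ABHM26a,ABHHMS26}: replace stored samples by real values in a way that preserves their joint law.

\paragraph{Paper organization.}
Section~\ref{sec:pre} sets up the model and states the lower bounds. Section~\ref{sec:general} proves the main theorem. Section~\ref{sec:special} treats one-sided selection, networks and random arrivals, and Section~\ref{sec:conclusion} lists open questions.

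\section{Preliminaries}\label{sec:pre}

The finite set $E$ of agents consists of a set $S$ of $m$ sellers, each owning one item, and a set $E\setminus S$ of buyers, each wanting one. The trader owns nothing. It knows a matroid $M$ on $E$, with rank function $r$ and family of bases $\cB$, such that $S\in\cB$. A seller $s$ and a buyer $b$ form a \emph{tradable pair} if $S-s+b\in\cB$.

We use standard matroid facts from \cite{Oxl11}. A set is \emph{coindependent} if its complement spans $M$. A circuit and a cocircuit never meet in exactly one element. A base has minimum weight if and only if no single exchange lowers its weight. Loops and coloops never trade and contribute equally to both sides of \eqref{eq:main}, so we assume that $M$ has none and that $E\ne\emptyset$.

\paragraph{Matroid trading.}
The agents arrive one at a time. Unless stated otherwise, an adversary picks the next agent knowing all earlier prices and decisions, but no unrevealed price. When $e$ arrives, the trader sees $X_e$ and either \emph{accepts} or \emph{rejects} $e$. An accepted agent ends up with an item. Thus the trader sells to accepted buyers and buys from rejected sellers, in both cases at the agent's price. The accepted set $B_{\alg}$ must be a base. The GFTs of the trader and of the prophet are
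\[
\alg=X(B_{\alg})-X(S)\qquad\text{and}\qquad \opt=\max_{B\in\cB}X(B)-X(S).
\]
An algorithm is \emph{$c$-competitive} if $\be[\opt]\le c\,\be[\alg]$. As in \cite{CHWY26}, prices are observed, and we do not consider incentives.

\paragraph{Price distributions.}
The prices $X_e$ are independent real random variables with finite means. Atoms are allowed. Put $p^\theta_e=\bp(X_e>\theta)$ and $q^\theta_e=1-p^\theta_e$, and let
\[
U_e(t)=\be[(X_e-t)^+]=\int_t^\infty p^\theta_e\dth,\qquad
L_e(t)=\be[(t-X_e)^+]=\int_{-\infty}^t q^\theta_e\dth .
\]
A \emph{coupling} is any random vector with the same marginals as $X$. In the \emph{aligned} coupling $Y$, a single uniform $\xi\in(0,1)$ is drawn and each $Y_e$ is the $\xi$-quantile of $X_e$. The \emph{dominance deficit} of the market is
\[
\Delta=\be\Big[Y(S)-\min_{B\in\cB}Y(B)\Big]\ge0 .
\]
We say that $b$ \emph{dominates} $s$ if $p_b^\theta\ge p_s^\theta$ for all $\theta$, or equivalently if $Y_b\ge Y_s$ almost surely. By the exchange criterion for minimum bases,
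\begin{equation}\label{eq:dominance}
\Delta=0\quad\Longleftrightarrow\quad b\text{ dominates }s\text{ for every tradable pair }(s,b).
\end{equation}

\paragraph{Competitive ratio lower bound.}
The next theorem shows that neither the dependence on $\Delta$ nor the matroid assumption can be avoided. Its proof, in Appendix~\ref{app:lower}, builds on the two-agent examples of \cite{CCDHOS26,CHWY26}.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1/2)$.
\begin{enumerate}[(i)]
\item For every $\delta\in[0,1]$ there is a four-agent matroid market with a fixed order in which $\be[\opt]=1$, $\Delta=\delta$, and every online algorithm has $\be[\alg]\le(1-\delta)/(2-2\epsilon)$.
\item For every $m\ge2$ there is a market with $2m$ agents and i.i.d.\ prices, whose feasible outcomes are the common bases of two matroids, in which no online algorithm has ratio below $2m(1-2\epsilon)^{2m-1}$ in any order.
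\end{enumerate}
\end{theorem}

\section{General trading}\label{sec:general}

A \emph{threshold chain} consists of sets $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k=E$ and real numbers $t_1\ge\dots\ge t_k$. Each agent $e$ of the \emph{block} $E_i=F_i\setminus F_{i-1}$ has threshold $T_e=t_i$. A base $B$ is \emph{compatible} with the chain if $|B\cap F_i|=r(F_i)$ for all $i$. The compatible bases are exactly the bases of the matroid
\[
M'=\bigoplus_{i=1}^k\,(M|F_i)/F_{i-1}.
\]
They all have the same weight $T(B)=\tau:=\sum_i t_i(r(F_i)-r(F_{i-1}))$. By the greedy algorithm, $\tau=\max_{B\in\cB}T(B)$.

We first bound the benchmarks and analyze the algorithm for an arbitrary chain. The chain is chosen last.

\subsection{The prophet}

For $F\subseteq E$ and $\theta\in\mathbb R$, define
\begin{align*}
f_\theta(F)&=\max\{q^\theta(I): I\subseteq F,\ I\text{ independent in }M\},\\
g_\theta(F)&=\max\{p^\theta(J): J\subseteq E\setminus F,\ J\text{ coindependent in }M\}.
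\end{align*}
In particular $f_\theta(\emptyset)=g_\theta(E)=0$. Given a threshold chain, let $H_\theta=\{e:T_e>\theta\}$, which is always one of the sets $F_i$. Put
\[
\Phi=\tau+\sum_{e\in E}U_e(T_e),\qquad
\Gamma=\int_{\mathbb R}\big(f_\theta(H_\theta)+g_\theta(H_\theta)\big)\dth .
\]
Both are finite, since $\Gamma\le\sum_e(L_e(T_e)+U_e(T_e))$.

\begin{lemma}\label{lem:prophet}
For every threshold chain and every coupling $Z$,
\[
\be\Big[\max_{B\in\cB}Z(B)\Big]\le\Phi
\qquad\text{and}\qquad
\be\Big[\min_{B\in\cB}Z(B)\Big]\le\Phi-\Gamma .
\]
\end{lemma}

\begin{proof}
Every base satisfies $Z(B)\le T(B)+\sum_e(Z_e-T_e)^+$, and $T(B)\le\tau$. This proves the first bound.

For the second bound we use the identity $x=\int_{\mathbb R}(\bo_{x>\theta}-\bo_{\theta<0})\dth$. Applied to the thresholds of a compatible base, it gives
\begin{equation}\label{eq:philayer}
\Phi=\int_{\mathbb R}\big(r(H_\theta)+p^\theta(E\setminus H_\theta)-m\bo_{\theta<0}\big)\dth .
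\end{equation}
Fix $\theta$ and write $H=H_\theta$. Choose sets $I$ and $J$ that attain $f_\theta(H)$ and $g_\theta(H)$. The weights are nonnegative, so we may take $I$ to be a maximal independent subset of $H$ and $J$ a maximal coindependent subset of $E\setminus H$. Then $E\setminus(H\cup J)$ is a base of $M/H$, and hence $B_\theta=I\cup(E\setminus(H\cup J))$ is a base of $M$. Since $|I|=r(H)$,
\[
r(H)+p^\theta(E\setminus H)-q^\theta(I)-p^\theta(J)=p^\theta(B_\theta).
\]
Together with \eqref{eq:philayer}, this yields
\begin{equation}\label{eq:difference}
\Phi-\Gamma=\int_{\mathbb R}\big(p^\theta(B_\theta)-m\bo_{\theta<0}\big)\dth .
\end{equation}

Let $B^-$ be the minimum base for $Z$ found by the greedy algorithm. For every $\theta$ it contains a basis of $\{e:Z_e\le\theta\}$, so no base has fewer elements with $Z_e>\theta$. Comparing it with the deterministic base $B_\theta$ gives
\[
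\be\big[|\{e\in B^-:Z_e>\theta\}|\big]\le p^\theta(B_\theta).
\]
Subtract $m\bo_{\theta<0}$ and integrate over $\theta$. Fubini's theorem applies because the means are finite. By \eqref{eq:difference}, we obtain $\be[Z(B^-)]\le\Phi-\Gamma$.
\end{proof}

\subsection{The threshold algorithm}

By Lemma~\ref{lem:prophet}, it suffices to collect $\Phi-\Gamma/2$ in expectation. The trader restricts itself to compatible bases and follows the thresholds whenever it has a choice.

\begin{algorithm}[H]
\caption{\sc Matroid trading with a threshold chain}\label{alg:main}
\For{each arriving agent $e$}{
  let $\mathcal C$ be the set of compatible bases that agree with all earlier decisions\;
  \uIf{\em no base in $\mathcal C$ contains $e$}{reject $e$\tcp*{$e$ is forced out}}
  \uElseIf{\em every base in $\mathcal C$ contains $e$}{accept $e$\tcp*{$e$ is forced in}}
  \Else{accept $e$ if and only if $X_e>T_e$\;}
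}
\end{algorithm}

The set $\mathcal C$ never becomes empty, so the output is a compatible base. Let $\Out$ and $\In$ be the random sets of agents who are forced out and forced in, and define
\[
\Lambda=\sum_{e\in\Out}U_e(T_e)+\sum_{e\in\In}L_e(T_e).
\]

\begin{lemma}\label{lem:value}
Algorithm~\ref{alg:main} satisfies $\be[X(B_{\alg})]=\Phi-\be[\Lambda]$.
\end{lemma}

\begin{proof}
We have $X(B_{\alg})=\tau+\sum_e(X_e-T_e)\bo_{e\in B_{\alg}}$. In each of the three branches of the algorithm,
\[
(X_e-T_e)\bo_{e\in B_{\alg}}=(X_e-T_e)^+-\bo_{e\in\Out}(X_e-T_e)^+-\bo_{e\in\In}(T_e-X_e)^+ .
\]
The branch is determined before $X_e$ is revealed. Conditional on the history at that moment, $X_e$ has its original distribution. Taking expectations and summing over $e$ proves the claim.
\end{proof}

The next lemma is deterministic. Within each block, it finds a set that contains the agents forced out and avoids the agents forced in.

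\begin{lemma}\label{lem:separate}
For every run of Algorithm~\ref{alg:main} and every $i$, there is a set $G_i$ with $F_{i-1}\subseteq G_i\subseteq F_i$ such that, for all $\theta$,
\[
q^\theta(\In\cap E_i)\le f_\theta(F_i)-f_\theta(G_i)
\qquad\text{and}\qquad
p^\theta(\Out\cap E_i)\le g_\theta(F_{i-1})-g_\theta(G_i).
\]
\end{lemma}

\begin{proof}
Suppose that $A$ has been accepted and $D$ rejected when $e$ arrives. The remaining choices are the bases of $M'/A\setminus D$. If $e$ is forced out, it is a loop of this minor, so it lies in a circuit of $M'$ contained in $A+e$. If $e$ is forced in, it is a coloop of this minor, so it lies in a cocircuit of $M'$ contained in $D+e$.

Let $e\in\Out$, and let $C$ be such a circuit. We claim that $C\cap\In=\emptyset$. Suppose that $d\in C\cap\In$. Then $d$ arrived before $e$, and $d$ lies in a cocircuit $K$ whose other elements were rejected before $d$ arrived. The elements of $C-e$ were accepted, and $e$ arrived after $d$. Hence $C\cap K=\{d\}$, which is impossible.

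Write $\In_i=\In\cap E_i$ and $\Out_i=\Out\cap E_i$. Let $R_i$ be the set of agents of $E_i$ who were accepted without being forced. Every circuit of $M'$ lies within one block, so the claim shows that $F_{i-1}\cup R_i$ spans $\Out_i$ in $M$. Set
\[
G_i=F_{i-1}\cup R_i\cup\Out_i .
\]

The set $R_i\cup\In_i$ is independent in $M/F_{i-1}$, and $F_{i-1}\cup R_i$ spans $G_i$. Therefore $\In_i$ is independent in $M/G_i$. Adding $\In_i$ to any independent subset of $G_i$ thus gives an independent subset of $F_i$. This proves the first inequality.

Now let $J\subseteq E\setminus G_i$ be coindependent. The set $E\setminus(J\cup\Out_i)$ contains $F_{i-1}\cup R_i$, so it spans $\Out_i$. It therefore spans $E\setminus J$, and hence all of $M$. So $J\cup\Out_i$ is a coindependent subset of $E\setminus F_{i-1}$, which proves the second inequality.
\end{proof}

We cannot predict the set $G_i$, so we choose the chain to guard against all possibilities. Define
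\[
h_t(F)=\int_{-\infty}^t f_\theta(F)\dth+\int_t^\infty g_\theta(F)\dth .
\]
This is at most $\sum_e(L_e(t)+U_e(t))$ and is continuous in $t$. Call a threshold chain \emph{balanced} if, for every $i$,
\begin{equation}\label{eq:balanced}
h_{t_i}(F_{i-1})=h_{t_i}(F_i)\le h_{t_i}(G)\qquad\text{whenever }F_{i-1}\subseteq G\subseteq F_i .
\end{equation}
For example, suppose that the prices are i.i.d.\ and that any $m$ of the $m$ sellers and $n$ buyers may hold the items. Then one block suffices, and its threshold solves $nU_e(t)=mL_e(t)$.

\begin{lemma}\label{lem:chain}
A balanced threshold chain exists.
\end{lemma}

\begin{proof}
As $t\to\infty$, we have $h_t(\emptyset)\le\sum_eU_e(t)\to0$. If $e\in F$, then $h_t(F)\ge L_e(t)\to\infty$, because $e$ is not a loop. Similarly, as $t\to-\infty$, we have $h_t(E)\to0$, and $h_t(F)\ge U_e(t)\to\infty$ for $e\notin F$, because $e$ is not a coloop.

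Call $(A,D,a,b)$ a \emph{bracket} if $A\subsetneq D$, $a\le b$, and, among the sets between $A$ and $D$, the set $A$ minimizes $h_b$ and the set $D$ minimizes $h_a$. The limits above give a bracket $(\emptyset,E,a,b)$. We show by induction on $|D\setminus A|$ that every bracket admits a chain from $A$ to $D$ that satisfies \eqref{eq:balanced} and has nonincreasing thresholds in $[a,b]$.

The difference $h_t(D)-h_t(A)$ is nonpositive at $t=a$ and nonnegative at $t=b$. Pick $t\in[a,b]$ at which it vanishes. If $A$ minimizes $h_t$ among the sets between $A$ and $D$, take the single block $D\setminus A$ with threshold $t$. Otherwise, a minimizer $G$ lies strictly between $A$ and $D$. Then $(A,G,t,b)$ and $(G,D,a,t)$ are smaller brackets, and we concatenate their chains.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M$ be a known matroid, and let the prices be independent with known distributions and finite means. Against any adaptive adversary who does not see unrevealed prices, Algorithm~\ref{alg:main} with a balanced chain satisfies \eqref{eq:main} for all couplings $X'$ and $X''$. In particular,
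\[
\be[\alg]\ \ge\ \frac{\be[\opt]-\Delta}{2}.
\]
\end{theorem}

\begin{proof}
Fix a run, and let $\Lambda_i$ be the part of $\Lambda$ that comes from block $E_i$. Integrate the first inequality of Lemma~\ref{lem:separate} over $\theta<t_i$ and the second over $\theta>t_i$. Their sum is
\[
\Lambda_i\le\int_{-\infty}^{t_i}f_\theta(F_i)\dth+\int_{t_i}^\infty g_\theta(F_{i-1})\dth-h_{t_i}(G_i).
\]
By \eqref{eq:balanced}, $2h_{t_i}(G_i)\ge h_{t_i}(F_{i-1})+h_{t_i}(F_i)$. Therefore
\begin{equation}\label{eq:block}
2\Lambda_i\le\int_{-\infty}^{t_i}\big(f_\theta(F_i)-f_\theta(F_{i-1})\big)\dth
+\int_{t_i}^\infty\big(g_\theta(F_{i-1})-g_\theta(F_i)\big)\dth .
\end{equation}
Sum over $i$, and consider a level $\theta$ with $H_\theta=F_j$. The blocks $i\le j$ contribute differences of $f_\theta$, which add up to $f_\theta(F_j)$. The blocks $i>j$ contribute differences of $g_\theta$, which add up to $g_\theta(F_j)$. Hence $2\Lambda\le\Gamma$ in every run. Lemma~\ref{lem:value} now gives
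\[
\be[X(B_{\alg})]\ge\Phi-\frac\Gamma2=\frac12\Phi+\frac12(\Phi-\Gamma),
\]
and Lemma~\ref{lem:prophet} turns this into \eqref{eq:main}. For the last statement, take $X'=X$ and $X''=Y$, and subtract $\be[X(S)]=\be[Y(S)]$ from both sides.
\end{proof}

Combining the theorem with \eqref{eq:dominance} and Theorem~\ref{thm:lower}(i) for $\delta=0$ gives the multiplicative guarantee.

\begin{corollary}\label{cor:dominance}
If the buyer dominates the seller in every tradable pair, then Algorithm~\ref{alg:main} with a balanced chain is $2$-competitive. No smaller ratio holds for all such markets.
\end{corollary}

The algorithm runs in polynomial time when $M$ is given by an independence oracle and the distributions have explicitly listed finite supports and rational data. Weighted rank functions are submodular, so $h_t$ is submodular. It is piecewise linear in $t$ and can be evaluated by the greedy algorithm. In Lemma~\ref{lem:chain}, the smallest and largest support points serve as the initial $a$ and $b$, and the recursion uses fewer than $2|E|$ submodular minimizations \cite{GLS81}. Each online step needs only rank computations.

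\section{Special cases and extensions}\label{sec:special}

\subsection{One-sided selection}

Inequality \eqref{eq:main} does not involve $S$, so it also applies to pure selection problems. Applying it to $X$ and to $-X$ gives the two parts of the next corollary.

\begin{corollary}\label{cor:onesided}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[(i)]
\item If the $X_e$ are nonnegative rewards, an online algorithm selects a base of expected reward at least $\frac12\be[\max_BX(B)]+\frac12\be[\min_BY(B)]$, and the second term is nonnegative.
\item If the $X_e$ are costs, an online algorithm selects a base of expected cost at most $\frac12\be[\min_BX(B)]+\frac12\be[\max_BY(B)]$.
\end{enumerate}
\end{corollary}

Part (i) strengthens the matroid prophet inequality \cite{KW12}. For costs, no distribution-free multiplicative guarantee exists even for i.i.d.\ variables in rank one \cite{LM24}. Part (ii) instead bounds savings. Suppose that a firm must buy a spanning tree and has an incumbent tree, and that the cost of each incumbent edge dominates the cost of each edge that can replace it. Then the firm can secure online half of the prophet's expected savings over the incumbent tree.

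\subsection{Trading through a network}

Place the agents at the nodes of a directed graph with integer arc capacities. Call a set $B$ of $m$ agents feasible if the sellers' items can be routed to the members of $B$, one each, within the capacities. An item that stays with its owner uses no arc. These sets are the bases of a gammoid, and gammoids are representable matroids \cite{Mas72}. Hence Theorem~\ref{thm:main} applies. In a general network, trades are committed online and the routing is settled at the end.

\subsubsection{Inventory along a known schedule}

Let the graph be a path that visits the agents in their order of arrival, and let its capacities be the storage limits. The flow on an arc is the trader's inventory, so it is determined by the decisions already made. A pair can be tradable only if the seller comes first. With nonnegative prices, the prophet gains nothing from ending with unsold items.

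\begin{corollary}\label{cor:inventory}
Suppose that unit buyers and sellers arrive in a known order, with independent nonnegative prices from known distributions with finite means. If every buyer dominates every earlier seller, then a trader with no initial inventory can earn half of the prophet's expected GFT. This holds under any integer storage limits that apply to both the trader and the prophet.
\end{corollary}

\subsubsection{Multi-unit agents}

An agent who trades several units at one price can be modeled by a group of matroid elements. Prices within a group coincide, so Theorem~\ref{thm:main} does not apply directly. For representable matroids we can work with the subspace spanned by each group.

A \emph{linear market} consists of an $m$-dimensional vector space $V$ and subspaces $(V_e)_{e\in E}$ whose sum is $V$. A quantity vector $x$ is feasible if $V=\bigoplus_eW_e$ for some subspaces $W_e\subseteq V_e$ with $\dim W_e=x_e$. If each $V_e$ is spanned by a group of elements, Rado's theorem \cite{Oxl11} shows that $x$ is feasible exactly when some base has $x_e$ elements in group $e$ for every $e$. The trader fixes $x_e$ when $e$ arrives. For a feasible endowment $x^0$, the GFT is $X\cdot(x-x^0)$, and we put $\Delta=\be[Y\cdot x^0-\min_xY\cdot x]$.

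\begin{theorem}\label{thm:multi}
In every known linear market, with prices and arrivals as in Theorem~\ref{thm:main}, some online algorithm chooses a feasible $x^{\alg}$ with
\[
\be[X\cdot x^{\alg}]\ge\frac12\be\Big[\max_xX'\cdot x\Big]+\frac12\be\Big[\min_xX''\cdot x\Big]
\]
for all couplings $X'$ and $X''$, where $x$ ranges over the feasible vectors. In particular, $\be[\alg]\ge(\be[\opt]-\Delta)/2$.
\end{theorem}

The proof replaces the chain of sets by a chain of subspaces and is given in Appendix~\ref{app:multi}. We make no claim about running time here.

As an application, consider a store of capacity $C$ that starts and ends empty. On date $j$ it may buy or sell at price $X_j$, up to given integer limits. If $z_j\in[0,C]$ is the inventory after date $j$, the GFT under the aligned prices is $\sum_jz_j(Y_{j+1}-Y_j)$. Thus
\[
\be[\alg]\ge\frac12\be[\opt]-\frac C2\sum_j\be[(Y_j-Y_{j+1})^+].
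\]
The ratio is therefore $2$ whenever the independent prices are stochastically nondecreasing in time. This includes the i.i.d.\ theorem of \cite{CCDHOS26}.

\subsection{Random arrivals}\label{sec:random}

Write $\mu_e=\be[X_e]$. Under adversarial arrivals, the condition $\mu_b\ge\mu_s$ for tradable pairs gives no finite ratio; see the second market in Appendix~\ref{app:lower}. We show that it suffices when the matroid is fixed and the order is uniformly random and independent of the prices. The trader then needs only one independent sample of each price.

Let $B^*(z)$ be the maximum base for weights $z$, with ties broken by a fixed order of the agents. For an agent $e$, let $P_e$ be the greedy base of $M/e$. It is contained in the greedy base of $M\setminus e$, which has one more element. Call that element the \emph{partner} $\pi_e(z)$ of $e$. Neither $P_e$ nor $\pi_e(z)$ depends on $z_e$, and
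\begin{equation}\label{eq:partner}
B^*(z)\in\{P_e+e,\ P_e+\pi_e(z)\}.
\end{equation}

\begin{algorithm}[H]
\caption{\sc Single-sample matroid trading}\label{alg:random}
$Z\leftarrow$ the vector of samples\;
\For{each arriving agent $e$}{
  \If{\em $\pi_e(Z)$ has not yet arrived}{$Z_e\leftarrow X_e$\;}
  accept $e$ if and only if $e\in B^*(Z)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:random}
For a fixed known matroid, independent prices with finite means, and uniformly random arrivals, Algorithm~\ref{alg:random} outputs a base and satisfies
\[
\be[\alg]=\frac12\be[\opt]+\frac12\be\big[\mu(B^*(X))-\mu(S)\big].
\]
In particular, it is $2$-competitive if $\mu_b\ge\mu_s$ for every tradable pair $(s,b)$.
\end{theorem}

\begin{proof}
By \eqref{eq:partner}, an update can change the membership in $B^*(Z)$ only of the current agent and of one future agent. Hence the accepted set equals $B^*(Z)$ for the final $Z$.

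Fix the order. We claim that, at all times, $Z$ has the same law as $X$ and is independent of the unrevealed prices. This holds initially. Whether coordinate $e$ is updated depends only on the other coordinates. Given those, the old entry and the new entry both have the law of $X_e$. So each step preserves the claim.

If the update takes place, then $X_e$ equals the new $Z_e$. If it does not, the decision on $e$ is independent of $X_e$. It follows that
\[
\be[X_e\bo_{e\in B_{\alg}}]
=\be\Big[\bo_{e\in B^*(X)}\big(X_e\bo_{\pi_e(X)\text{ follows }e}+\mu_e\bo_{\pi_e(X)\text{ precedes }e}\big)\Big].
\]
Now average over the order. For each value of $X$, each of the two last indicators has mean $1/2$. Summing over $e$ and subtracting $\mu(S)$ gives the identity. Under the condition on the means, $S$ is a minimum base for $\mu$, so the last term is nonnegative.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

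On every matroid with independent prices, an online algorithm can reach the midpoint between the best and the worst base in expectation, however the prices are coupled in the two benchmarks. This yields the matroid prophet inequality, the ratio $2$ for gain from trade under stochastic dominance, and the exact worst-case cost of departing from dominance.

Several questions remain. Our multi-unit proof intersects subspaces, and we do not know whether Theorem~\ref{thm:multi} holds for non-representable polymatroids. We also do not know whether one sample per agent suffices for \eqref{eq:main} with $X'=X$ in a worst-case order. Finally, it would be interesting to find an analogue of \eqref{eq:main} for agents with different values for different goods.

\appendix

\section{Lower bound proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal D_\epsilon$ be the distribution that takes the values $0,1,2$ with probabilities $\epsilon,1-2\epsilon,\epsilon$.

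(i) Consider a seller $s$ followed by a buyer $b$, exactly one of whom must hold the item. The decision on $s$ settles the outcome, so the best online GFT is $\be[(\be[X_b]-X_s)^+]$. The prophet earns $\be[(X_b-X_s)^+]$.

In the first market, both prices have law $\mathcal D_\epsilon$. The online value is $\epsilon$, the prophet's value is $2\epsilon(1-\epsilon)$, and the deficit is $0$. Scale the prices so that the prophet's value is $1-\delta$. The online value becomes $(1-\delta)/(2-2\epsilon)$.

In the second market, $X_s=2\delta$ and $X_b$ equals $0$ or $4\delta$ with equal probability. The online value is $0$, while the prophet's value and the deficit both equal $\delta$.

Take the direct sum of the two markets, with independent prices. The online values, the prophet's values and the deficits each add, which proves (i).

(ii) The agents are the edges of a cycle of length $2m$, and the feasible outcomes are its perfect matchings. These are the common bases of two partition matroids, and there are only two of them, $S$ and $E\setminus S$. Give every price the law $\mathcal D_\epsilon$.

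The decision on the first agent $e$ settles the outcome. Given $X_e$, the expected GFT of $E\setminus S$ is $X_e-1$ if $e$ is a buyer and $1-X_e$ if $e$ is a seller. Hence $\be[\alg]\le\epsilon$. The prophet earns $1$ whenever one buyer has price $2$, or one seller has price $0$, and all other prices equal $1$. These $2m$ events are disjoint, so $\be[\opt]\ge2m\epsilon(1-2\epsilon)^{2m-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\paragraph{Normalization.}
Suppose that $V'=\sum_{d\ne e}V_d$ is a proper subspace of $V$ for some $e$. Replace $V$ by $V'$ and $V_e$ by $V_e\cap V'$. A decomposition of $V$ gives one of $V'$ on replacing $W_e$ by $W_e\cap V'$. Conversely, a decomposition of $V'$ extends to $V$ on adding a complement of $V_e\cap V'$ in $V_e$. So the feasible vectors are shifted by a constant in coordinate $e$, which changes both sides of the claimed inequality equally. Repeating this step, we may assume that the subspaces still span $V$ after any one of them is removed. We may also assume that $V\ne0$.

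\paragraph{The chain.}
Call a subspace $F$ \emph{closed} if $F=\sum_e(V_e\cap F)$. Write $c_e(F)=\dim V_e-\dim(V_e\cap F)$. For closed $F$, with $W_e$ ranging over subspaces of $V_e$, define
\begin{align*}
f_\theta(F)&=\max\Big\{\sum_eq_e^\theta\dim W_e:\ F=\bigoplus_eW_e\Big\},\\
\nu_\theta(F)&=\min\Big\{\sum_ep_e^\theta\dim W_e:\ V=F\oplus\bigoplus_eW_e\Big\},\\
g_\theta(F)&=\sum_ep_e^\theta c_e(F)-\nu_\theta(F).
\end{align*}
Define $h_t$ from $f_\theta$ and $g_\theta$ as before. It depends on $F$ only through bounded integer data, so all minima over closed subspaces are attained.

We have $f_\theta(0)=g_\theta(V)=0$, and $f_\theta(F)\ge\min_eq_e^\theta$ for $F\ne0$. Every family in the definition of $\nu_\theta(F)$ has $\dim W_e\le c_e(F)$ for all $e$. If $F\ne V$, at least one of these inequalities is strict, since by the normalization the images of the $V_e$ in $V/F$ do not form a direct sum. Hence $g_\theta(F)\ge\min_ep_e^\theta$ for $F\neq V$. It follows that $0$ minimizes $h_t$ for large $t$ and that $V$ minimizes it for very negative $t$.

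The recursion of Lemma~\ref{lem:chain}, with induction on dimension, now gives closed subspaces $0=F_0\subsetneq\dots\subsetneq F_k=V$ and thresholds $t_1\ge\dots\ge t_k$ that satisfy \eqref{eq:balanced} for all closed $G$.

\paragraph{The benchmarks.}
Let $H_\theta=F_j$, where $j$ is the number of thresholds above $\theta$, and define $\Gamma$ as before. Put $d_{e,i}=c_e(F_{i-1})-c_e(F_i)$ and
\begin{align*}
\Phi&=\sum_it_i\dim(F_i/F_{i-1})+\sum_{e,i}d_{e,i}U_e(t_i)\\
&=\int_{\mathbb R}\Big(\dim H_\theta+\sum_ep_e^\theta c_e(H_\theta)-m\bo_{\theta<0}\Big)\dth .
\end{align*}
Let $Z$ be a coupling. Every feasible $x$ and every $A\subseteq E$ satisfy
\[
x(A)\le\dim\sum_{e\in A}V_e\le\dim H_\theta+\sum_{e\in A}c_e(H_\theta).
\]
Taking $A=\{e:Z_e>\theta\}$ and integrating gives $\be[\max_xZ\cdot x]\le\Phi$.

Next, add the dimension vectors that attain $f_\theta(H_\theta)$ and $\nu_\theta(H_\theta)$. The result is a feasible vector $x^\theta$, and
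\[
\Phi-\Gamma=\int_{\mathbb R}\big(p^\theta\cdot x^\theta-m\bo_{\theta<0}\big)\dth .
\]
Serve the agents greedily in increasing order of $Z_e$. This gives a feasible vector that attains $x(A)=\dim\sum_{e\in A}V_e$ on every set $A=\{e:Z_e\le\theta\}$. It therefore minimizes $x(\{e:Z_e>\theta\})$ for all $\theta$ at once. Comparing it with $x^\theta$ and integrating gives $\be[\min_xZ\cdot x]\le\Phi-\Gamma$.

\paragraph{The algorithm.}
Each agent takes part in every block. Fix $i$ and work in $F_i/F_{i-1}$. Let $\bar V_e$ be the image of $V_e\cap F_i$. It has dimension $d_{e,i}$, and these images span the quotient because $F_i$ is closed.

When $e$ arrives, let $P_e$ be the sum of the subspaces assigned so far in this block, and let $R_e$ be the sum of $\bar V_d$ over the agents $d$ still to come. Put $K_e=\bar V_e\cap P_e$, and choose $C_e$ and $I_e$, without using $X_e$, so that
\[
\bar V_e\cap(P_e+R_e)=K_e\oplus C_e,\qquad \bar V_e=K_e\oplus C_e\oplus I_e .
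\]
Call $e$ \emph{high} if $X_e>t_i$. Assign it $C_e\oplus I_e$ if it is high, and $I_e$ otherwise.

The assigned subspace meets $P_e$ trivially, and its sum with $P_e+R_e$ contains $\bar V_e$. By induction, the assigned subspaces end up as a direct sum decomposition of $F_i/F_{i-1}$. Lift each of them to a subspace of $V_e\cap F_i$ of the same dimension. Over all blocks these lifts decompose $V$, so the total dimensions form a feasible vector $x^{\alg}$. The computation of Lemma~\ref{lem:value} gives $\be[X\cdot x^{\alg}]=\Phi-\be[\sum_i\Lambda_i]$, where
\[
\Lambda_i=\sum_e\big(U_e(t_i)\dim K_e+L_e(t_i)\dim I_e\big).
\]

\paragraph{Separating the forced decisions.}
Let $\bar G$ be the sum of $C_e$ over the high agents. We claim that $K_e\subseteq\bar G$ for every $e$. Write $v\in K_e$ as $v=\sum_d(u_d+w_d)$ over the earlier agents $d$, where $u_d\in C_d$, $w_d\in I_d$, and $u_d=0$ unless $d$ is high. Fix such a $d$. The vector $v$, the vector $u_d$ and all terms of the other agents lie in $P_d+R_d$. Hence $w_d\in I_d\cap(P_d+R_d)=0$. This proves the claim.

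Let $G\subseteq F_i$ be the preimage of $\bar G$. It is the direct sum of $F_{i-1}$ and the lifts of $C_e$ for high $e$, so it is closed. Also, $F_i$ is the direct sum of $G$ and the lifts of all the $I_e$. These two decompositions give
\[
f_\theta(F_i)\ge f_\theta(G)+\sum_eq_e^\theta\dim I_e,\qquad
\nu_\theta(F_{i-1})\le\nu_\theta(G)+\sum_{e\text{ high}}p_e^\theta\dim C_e .
\]
By the claim,
\[
c_e(F_{i-1})-c_e(G)=\dim(\bar V_e\cap\bar G)\ge\dim K_e+\bo_{e\text{ high}}\dim C_e .
\]
Therefore $g_\theta(F_{i-1})\ge g_\theta(G)+\sum_ep_e^\theta\dim K_e$.

We now have both inequalities of Lemma~\ref{lem:separate} in the present setting. Together with \eqref{eq:balanced} they give \eqref{eq:block}, and summing over the blocks gives $2\sum_i\Lambda_i\le\Gamma$. Thus $\be[X\cdot x^{\alg}]\ge\frac12\Phi+\frac12(\Phi-\Gamma)$, and the two benchmark bounds complete the proof. \qed

\end{document}
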